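# Large networks restore acceleration in min-max optimization over slowly time-varying graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\mu$-strongly-convex-strongly-concave saddle point problem is split among $M$ nodes with $L$-smooth local functions, and $\kappa=L/\mu$. An adversary changes up to $\nu$ edges per round while keeping the condition number of a weighted Laplacian at most $\chi$. Two changes per round are known to raise the network factor in the communication complexity from $\sqrt\chi$ to $\chi$, but the known example has only about $\chi$ nodes. We determine the complexity of first-order black-box methods for all $\nu\ge1$ and $M\ge\chi$, with $\chi$ above an absolute constant. For small $\varepsilon$, and up to factors polylogarithmic in $M$ and $\kappa$, it equals
$$\Big[\chi+\Big(\sqrt\chi+\min\Big\{\chi,\frac{\nu\chi^2}{M}\Big\}\Big)\kappa\Big]\log\frac1\varepsilon .$$
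The static rate therefore returns, up to logarithms, when $M\ge\nu\chi^{3/2}$ and $\kappa\ge\sqrt\chi$. This needs neither a connected skeleton nor randomness, and it holds although consensus still takes $\Omega(\chi)$ rounds. Minimization obeys a different law: at $M=\nu\chi^{3/2}$ its network factor is $\chi^{3/4}$, up to logarithms.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y)\tag{1}$$
over closed convex sets $\mathcal X,\mathcal Y$. Node $m$ has access only to $f_m$, and it exchanges vectors with its current neighbors in synchronous rounds. Each $f_m$ is $L$-smooth, $f$ is $\mu$-strongly-convex-strongly-concave, and $\kappa=L/\mu$. The network has condition number at most $\chi$, and at most $\nu$ of its edges change between consecutive rounds.

Two extreme cases are settled. Omitting $\log(1/\varepsilon)$, minimization takes $\sqrt{\chi\kappa}$ rounds on static graphs [2] and $\chi\sqrt\kappa$ rounds under arbitrary changes [3]. For saddle point problems the answers are $\sqrt\chi\,\kappa$ and $\chi\kappa$ [4, 5, 6].

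Metelev et al. [7] asked whether acceleration survives when few edges change. It was then shown that $\nu=2$ already forces the factor $\chi$, in [8] for minimization and by Nguyen, Rogozin, Metelev and Gasnikov [1] for problem (1). The positive results in this line of work need more structure: a permanent connected subgraph [1, 7], Markovian changes [1, 8], or small operator-norm drift or long pauses between changes [9]. When only the number of changed edges is limited, the best upper bound we know of is still $\chi\kappa$.

The hard networks of [1, 8] have $M\asymp\chi$ nodes. We show that the size of the network is decisive. The complexity is governed by
$$\Lambda=\sqrt\chi+\min\{\chi,\ \nu\chi^2/M\}.\tag{2}$$

| network | saddle point | minimization | paper |
|---|---|---|---|
| static | $\sqrt\chi\,\kappa$ | $\sqrt{\chi\kappa}$ | [2, 4, 6] |
| arbitrary changes | $\chi\kappa$ | $\chi\sqrt\kappa$ | [3, 5, 6] |
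| $\nu=2$, $M\asymp\chi$ | $\chi\kappa$ | $\chi\sqrt\kappa$ | [1, 8] |
| any $\nu\ge1$, any $M\ge\chi$ | $\chi+\Lambda\kappa$ | $\chi+\sqrt{\chi\Lambda\kappa}$ | this paper |

*Table 1. Communication complexity, with logarithmic factors omitted. In the last row, gossip matrices are weighted Laplacians, and the lower bounds are for black-box procedures, $\chi\ge10^5$ and small $\varepsilon$. The minimization entry is for unconstrained problems and is proved tight only for $M\le\nu\chi^{3/2}$.*

The last row has three consequences.

- Up to logarithms, slow changes are as harmful as arbitrary ones only when $\nu\gtrsim M/\chi$. For $\kappa\ge\sqrt\chi$, the static rate survives as many as $M/\chi^{3/2}$ adversarial changes in every round.
- The complexity is no longer the consensus time multiplied by the centralized complexity. One change per round keeps the consensus time at $\Omega(\chi)$ for every $M\ge\chi$, but this cost is only additive.
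- In the first three rows, one passes from minimization to saddle points by replacing $\sqrt\kappa$ with $\kappa$, as observed in [1]. This rule fails in the last row.

The reason is that a few changes can delay only a small part of a large network for a long time. We construct an averaging routine whose error, averaged over the nodes, is about $\Lambda/t$ after $t$ rounds. We combine it with an outer iteration that moves slowly and tolerates errors of this size. It matters that $L$ bounds the local functions, as it does in the step sizes of [1]. Bounds in terms of global constants are studied in [10].

Section 2 fixes the model. Section 3 gives the algorithm and its analysis, and Section 4 proves the lower bounds.

## 2 Notation and Assumptions

**Smoothness and strong convexity.** Let $|\cdot|$ be the Euclidean norm, $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. Put $F_m=(\nabla_xf_m,-\nabla_yf_m)$ and $F=\frac1M\sum_mF_m$.

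**Assumption 1.** Every $F_m$ is $L$-Lipschitz on $\mathcal Z$, and $\langle F(z)-F(z'),z-z'\rangle\ge\mu|z-z'|^2$ on $\mathcal Z$. We take $\kappa=L/\mu\ge2$.

The nodes share a starting point $z^{\rm in}\in\mathcal Z$ and a number $G>0$ with $\frac1M\sum_m|F_m(z^{\rm in})|^2\le G^2$. The solution $z^*$ then satisfies $|z^{\rm in}-z^*|\le G/\mu$. Local points $z_1,\dots,z_M$ form an *$\varepsilon$-solution* if
$$\frac1M\sum_m|z_m-z^*|^2\le\varepsilon\,G^2/\mu^2 .$$

**Decentralized communication.** In round $k=0,1,\dots$ the nodes communicate over an undirected graph with edge set $\mathcal E^k$. Let $\chi$ and $\nu$ be positive integers.

**Assumption 2.** For every $k$:

1. $\mathcal E^k$ and $\mathcal E^{k+1}$ differ in at most $\nu$ edges.
2. The edges of $\mathcal E^k$ carry nonnegative weights whose Laplacian $W^k$ has all its eigenvalues on $\mathbf 1^\perp$ in $[1/\chi,1]$.

The weights may change arbitrarily from round to round. Each is at most $1/2$, because an edge of weight $w$ forces an eigenvalue of at least $2w$. A node knows its current incident edges and their weights, as well as $M,\chi,\nu,L,\mu$. In our algorithms each node sends one vector per round to its neighbors.

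**Norms.** Bold letters denote stacks $\mathbf u=(u_1,\dots,u_M)$, with mean $\bar u$. A single vector is identified with a constant stack. We use the normalized quantities
$$\langle\mathbf u,\mathbf v\rangle=\frac1M\sum_m\langle u_m,v_m\rangle,\quad \|\mathbf u\|_2^2=\langle\mathbf u,\mathbf u\rangle,\quad\|\mathbf u\|_1=\frac1M\sum_m|u_m|,\quad\|\mathbf u\|_\infty=\max_m|u_m| .$$
The seminorm $[\mathbf u]=\|\mathbf u-\bar u\|_1$ is at most $\|\mathbf u\|_2$.

We write $\operatorname{proj}$ for the projection onto $\mathcal Z$ and $\operatorname{clip}_r$ for the projection onto the ball of radius $r$ about zero. Both act on stacks node by node, as does $\mathbf F(\mathbf z)=(F_m(z_m))_m$.

## 3 Upper bounds

We first build the averaging routine, then the outer iteration, and then combine them.

**Accelerated gossip with a few lost links.**

Deleting a few edges can disconnect a graph. The first lemma shows that the spectral gap survives if a few nodes are ignored. It is in the spirit of almost-everywhere agreement [11] and expander pruning [12], and truncation is a familiar tool for weak Poincaré inequalities [13].

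Let $\mathcal L_s$ be the set of stacks that are constant outside some set of at most $s$ nodes. Let $d_s(\mathbf u)$ be the $\|\cdot\|_2$-distance from $\mathbf u$ to $\mathcal L_s$.

**Lemma 1.** *Let $W'$ be obtained from $W^k$ by deleting at most $b$ edges, and suppose that $s=4b\chi\le M/2$. Then $d_s(\mathbf u)^2\le\chi\langle\mathbf u,W'\mathbf u\rangle$ for all $\mathbf u$.*

*Proof.* For $b=0$ this is Assumption 2. Otherwise, choose a set $U$ of $s$ nodes and a vector $c$ that minimize $\frac1M\sum_{m\notin U}|u_m-c|^2$. The minimum is $d_s(\mathbf u)^2$. After a translation, $c=0$. Optimality gives
$$\sum_{m\notin U}u_m=0,\qquad r:=\min_{m\in U}|u_m|\ge\max_{m\notin U}|u_m| .$$
Put $\mathbf v=\operatorname{clip}_r\mathbf u$. Then $v_m=u_m$ outside $U$, $|v_m|=r$ on $U$, and $|\bar v|\le sr/M$. Hence
$$\|\mathbf v-\bar v\|_2^2\ge d_s(\mathbf u)^2+\frac{sr^2}M-\frac{s^2r^2}{M^2}\ge d_s(\mathbf u)^2+\frac{sr^2}{2M}.$$
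Clipping does not increase the difference across any edge. Each deleted edge contributes at most $\frac12(2r)^2/M$ to $\langle\mathbf v,W^k\mathbf v\rangle$. Therefore
$$\|\mathbf v-\bar v\|_2^2\le\chi\langle\mathbf v,W^k\mathbf v\rangle\le\chi\langle\mathbf u,W'\mathbf u\rangle+\frac{2b\chi r^2}M .$$
Since $s=4b\chi$, the terms containing $r$ cancel. ∎

We apply the lemma to Nesterov's method with non-recoverable links, a device from [7]. As in [9], the method is restarted after finite windows.

Consider a *window* of length $\ell$ that starts in round $k$. For $1\le t\le\ell$, let $W_t$ be the Laplacian of $\mathcal E^k\cap\dots\cap\mathcal E^{k+t-1}$ with the weights of round $k$. Then $I\succeq W_1\succeq\dots\succeq W_\ell\succeq0$, and $W_\ell$ lacks at most $\nu(\ell-1)$ edges of $W^k$. From the input $\mathbf x_0=\mathbf y_0=\mathbf u$, with $\theta_t=2/(t+1)$, the window computes
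$$\mathbf v_t=(1-\theta_t)\mathbf y_{t-1}+\theta_t\mathbf x_{t-1},\qquad\mathbf x_t=\mathbf x_{t-1}-\tfrac t2W_t\mathbf v_t,\qquad\mathbf y_t=(1-\theta_t)\mathbf y_{t-1}+\theta_t\mathbf x_t$$
and returns $(\mathbf x_\ell,\mathbf y_\ell)$.

**Lemma 2.** *We have $\|\mathbf y_\ell\|_2\le\|\mathbf u\|_2$ and $\|\mathbf x_\ell\|_2^2+\frac{\ell^2}4\langle\mathbf y_\ell,W_\ell\mathbf y_\ell\rangle\le\|\mathbf u\|_2^2$.*

*Proof.* Let $A_t=t(t+1)/4$ and $\mathbf g=W_t\mathbf v_t$. Since $\mathbf y_t=\mathbf v_t-\frac t{t+1}\mathbf g$ and $W_t\preceq I$,
$$A_t\langle\mathbf y_t,W_t\mathbf y_t\rangle\le A_t\langle\mathbf v_t,\mathbf g\rangle-\tfrac{t^2}4\|\mathbf g\|_2^2 .$$
Since $\frac t2\mathbf x_{t-1}=A_t\mathbf v_t-A_{t-1}\mathbf y_{t-1}$,
$$\|\mathbf x_t\|_2^2=\|\mathbf x_{t-1}\|_2^2-2A_t\langle\mathbf v_t,\mathbf g\rangle+2A_{t-1}\langle\mathbf y_{t-1},\mathbf g\rangle+\tfrac{t^2}4\|\mathbf g\|_2^2 .$$
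Add the two relations. Then use $2\langle\mathbf y_{t-1},\mathbf g\rangle\le\langle\mathbf y_{t-1},W_t\mathbf y_{t-1}\rangle+\langle\mathbf v_t,\mathbf g\rangle$ and the monotonicity of $W_t$. This shows that $\|\mathbf x_t\|_2^2+A_t\langle\mathbf y_t,W_t\mathbf y_t\rangle$ does not increase from its initial value $\|\mathbf u\|_2^2$. Finally, $\mathbf y_\ell$ is a convex combination of the $\mathbf x_t$. ∎

Long windows mix quickly but miss many nodes, while short windows miss few. We use all dyadic lengths. Let $T$ be the largest power of two with
$$T\le\min\{\sqrt\chi,\ \max\{1,M/(8\nu\chi)\}\},$$
and let $J=1+\log_2T$. Then $\chi/T\le16\Lambda$.

> **Algorithm 1: $\operatorname{Mix}(\mathbf u)$.**
> For $j=0,\dots,J-1$:
> 1. Set $n=\lceil\chi/(2^jT)\rceil$ and $\mathbf x^0=\mathbf u$.
> 2. For $i=1,\dots,n$, run a window of length $2^j$ on $\mathbf x^{i-1}$, and call its output $(\mathbf x^i,\mathbf y^i)$.
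> 3. Set $R_j\mathbf u=\frac12\mathbf x^n+\frac1{2n}\sum_{i=1}^n\mathbf y^i$.
>
> Return $\frac12(\mathbf u+R\mathbf u)$, where $R=\frac1J\sum_jR_j$.

A call takes at most $J(\chi/T+T)\le32J\Lambda$ rounds. It is a linear map, depending on the graphs it meets, that preserves means and fixes constant stacks.

**Lemma 3.** *With $c_0=1/(1600J^2)$, every call satisfies*
$$\|\operatorname{Mix}(\mathbf u)\|_2^2\le\|\mathbf u\|_2^2-c_0[\mathbf u]^2 .$$

*Proof.* Let $s_j=4\nu\chi(2^j-1)$ and $D_j=d_{s_j}(\mathbf u)$. The choice of $T$ gives $s_j\le2^jM/(2T)\le M/2$.

Fix $j$. Lemmas 1 and 2 give $\|\mathbf y^i\|_2\le\|\mathbf u\|_2$ and
$$\|\mathbf x^n\|_2^2+\frac{4^j}{4\chi}\sum_{i=1}^nd_{s_j}(\mathbf y^i)^2\le\|\mathbf u\|_2^2 .$$
In particular, $\|R_j\mathbf u\|_2\le\|\mathbf u\|_2$. Apply the identity $2\langle\mathbf u,\mathbf u-\mathbf v\rangle=\|\mathbf u\|_2^2-\|\mathbf v\|_2^2+\|\mathbf u-\mathbf v\|_2^2$ to $\mathbf v=\mathbf x^n$ and to each $\mathbf v=\mathbf y^i$. We obtain
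$$\langle\mathbf u,\mathbf u-R_j\mathbf u\rangle\ge\frac1{4n}\sum_{i=1}^n\Big(\frac{2^j}{4T}\,d_{s_j}(\mathbf y^i)^2+\|\mathbf u-\mathbf y^i\|_2^2\Big)\ge\frac{2^j}{32T}D_j^2 .\tag{3}$$
The last step uses $D_j\le d_{s_j}(\mathbf y^i)+\|\mathbf u-\mathbf y^i\|_2$ and $2^j\le T$.

Next we bound $[\mathbf u]$ in terms of the $D_j$. Suppose that $\mathbf v$ is constant outside a set $U$ of at most $s$ nodes. Then
$$\sum_{m\notin U}|v_m-\bar v|=\Big|\sum_{m\in U}(v_m-\bar v)\Big| ,$$
so Cauchy–Schwarz gives $[\mathbf v]\le2\sqrt{s/M}\,\|\mathbf v\|_2$.

Let $\mathbf r_j$ be $\mathbf u$ minus a nearest point of $\mathcal L_{s_j}$. Then $\mathbf r_j-\mathbf r_{j+1}\in\mathcal L_{s_j+s_{j+1}}$ and $\|\mathbf r_j-\mathbf r_{j+1}\|_2\le2D_j$. Thus $[\mathbf r_j-\mathbf r_{j+1}]\le5\sqrt{2^j/T}\,D_j$. Also $[\mathbf u]=[\mathbf r_0]$, $[\mathbf r_{J-1}]\le D_{J-1}$ and $2^{J-1}=T$. Telescoping and (3) give
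$$[\mathbf u]^2\le\Big(5\sum_j\sqrt{2^j/T}\,D_j\Big)^2\le25J\sum_j\frac{2^j}TD_j^2\le800J^2\langle\mathbf u,\mathbf u-R\mathbf u\rangle .$$
Since $\|R\mathbf u\|_2\le\|\mathbf u\|_2$, we have $\|\frac12(\mathbf u+R\mathbf u)\|_2^2\le\|\mathbf u\|_2^2-\frac12\langle\mathbf u,\mathbf u-R\mathbf u\rangle$. The claim follows. ∎

> **Algorithm 2: $\operatorname{Avg}_p(\mathbf u)$, for $0<p\le1$.**
> Let $n=\lceil4/(c_0p)\rceil$. Set $\mathbf g^1=\mathbf u$ and $\mathbf g^i=\operatorname{Mix}(\mathbf g^{i-1})+\mathbf u$ for $i=2,\dots,n$.
> Return $\frac2{n(n+1)}\sum_{i=1}^n\mathbf g^i$.

**Theorem 1.** *Under Assumption 2, Algorithm 2 takes $O(J^3\Lambda/p)$ rounds, preserves the mean, and satisfies*
$$\|\operatorname{Avg}_p(\mathbf u)\|_2\le\|\mathbf u\|_2,\qquad\|\operatorname{Avg}_p(\mathbf u)-\bar u\|_1\le p\,\|\mathbf u\|_\infty .$$

*Proof.* There are $n-1$ calls of Mix. We have $\bar g^i=i\bar u$ and $\|\mathbf g^i\|_2\le i\|\mathbf u\|_2$, so only the last inequality remains.

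Put $\mathbf e^0=0$ and $\mathbf e^i=\mathbf g^i-i\bar u$. These stacks have mean zero, and $\mathbf e^i-(\mathbf u-\bar u)=\operatorname{Mix}(\mathbf e^{i-1})$. Lemma 3 gives
$$\|\mathbf e^i\|_2^2-2\langle\mathbf e^i,\mathbf u\rangle\le\|\mathbf e^{i-1}\|_2^2-c_0\|\mathbf e^{i-1}\|_1^2 .$$
Sum over $i$ and use $\|\mathbf e^n\|_2^2\ge c_0\|\mathbf e^n\|_1^2$. This yields
$$c_0\sum_{i=1}^n\|\mathbf e^i\|_1^2\le2\|\mathbf u\|_\infty\sum_{i=1}^n\|\mathbf e^i\|_1 .$$
By Cauchy–Schwarz, $\sum_i\|\mathbf e^i\|_1\le2n\|\mathbf u\|_\infty/c_0$. The error of the output is therefore at most $4\|\mathbf u\|_\infty/(c_0n)\le p\|\mathbf u\|_\infty$. ∎

**A slowly moving fixed-point iteration.**

By Theorem 1, averaging an increment to a fixed absolute accuracy costs a number of rounds proportional to the size of the increment. We therefore need an outer iteration whose steps stay short under adversarial errors. We use a Mann iteration with weights
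$$a_i=\frac1{i(i+1)},\qquad i\ge1 .$$
The idea of comparing Mann iterates by coupling their weights comes from work of Cominetti and coauthors; see [14].

**Lemma 4.** *Let $\Phi$ be $q$-Lipschitz with $q<1$. Let $\zeta^k=\zeta^0$ for $k<0$, and let $w^k=\sum_{i\ge1}a_i\zeta^{k-i}$. Suppose that*
$$|\Phi(\zeta^0)-\zeta^0|\le\sigma,\qquad|\zeta^k-\Phi(w^k)|\le\delta\quad(1\le k\le N).$$
*Then, with $\lambda=1+\ln N$,*
$$|\zeta^k-\zeta^{k-1}|\le\sigma+8\lambda\delta\quad(k\le N),\qquad|\Phi(\zeta^N)-\zeta^N|\le\frac{\lambda\sigma}{(1-q)N}+9\lambda^2\delta .$$

*Proof.* Define $b_k=0$ for $k\le0$ and $b_k=\sigma+q\sum_ia_ib_{k-i}$ for $k\ge1$. By induction, $b_k$ is nondecreasing and at most $\sigma/(1-q)$. Let
$$\omega(h)=8\delta h\ln(1+N/h),\qquad\omega(0)=0 .$$
This function is concave and nondecreasing. We claim that
$$|\zeta^l-\zeta^k|\le b_l-b_k+\omega(l-k)\qquad\text{for all integers }k\le l\le N.\tag{4}$$

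For $l\ge1$ we have $|\zeta^l-\zeta^0|\le\delta+\sigma+q\sum_ia_i|\zeta^{l-i}-\zeta^0|$. Induction gives $|\zeta^l-\zeta^0|\le b_l+l\delta\le b_l+\omega(l)$. This proves (4) for $k\le0$.

For $k\ge1$ we use induction on $l$. Let $h=l-k\ge1$. Cancelling common terms gives
$$w^l-w^k=\sum_{i=1}^ha_i\zeta^{l-i}-\sum_{j\ge1}(a_j-a_{j+h})\zeta^{k-j}.$$
Both families of coefficients sum to $h/(h+1)$. Hence
$$w^l-w^k=\sum_{i\le h,\ j\ge1}\pi_{ij}(\zeta^{l-i}-\zeta^{k-j}),\qquad\pi_{ij}=\frac{h+1}h\,a_i(a_j-a_{j+h})\ge0 .$$
The same identity applied to $b$ gives $b_l-b_k=q\sum\pi_{ij}(b_{l-i}-b_{k-j})$. Writing $H_h$ for the harmonic number,
$$\sum\pi_{ij}(h-i+j)=\sum_{i\le h}a_i(h-i)+\sum_{j\ge1}j(a_j-a_{j+h})=(h-H_h)+H_h=h .$$
The total mass of $\pi$ is $h/(h+1)$. Jensen's inequality and $\ln x\ge1-1/x$ now give
$$\sum\pi_{ij}\,\omega(h-i+j)\le\frac h{h+1}\,\omega(h+1)\le\omega(h)-\frac{8\delta hN}{(h+1)(h+N)}\le\omega(h)-2\delta .$$
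Together with $|\zeta^l-\zeta^k|\le2\delta+q|w^l-w^k|$ and the induction hypothesis, this proves (4).

For $k\ge1$ put
$$r_k=b_k-\sum_ia_ib_{k-i}=\sigma-(1-q)\sum_ia_ib_{k-i}=\sum_{i\ge1}\frac{b_{k-i+1}-b_{k-i}}i .$$
The second expression shows that $r_k$ is nonincreasing and at most $\sigma$. The third then gives $b_k-b_{k-1}\le\sigma$, and the step bound follows from (4). It also gives
$$Nr_N\le\sum_{k=1}^Nr_k\le H_Nb_N\le\frac{\lambda\sigma}{1-q}.$$
Finally, (4) implies
$$|\Phi(\zeta^N)-\zeta^N|\le\delta+|\zeta^N-w^N|\le\delta+r_N+\sum_ia_i\omega(i).$$
Splitting the last sum at $i=N$ bounds it by $8\delta(\lambda\ln N+1)\le8\lambda^2\delta$. ∎

**The decentralized method.**

Let $\gamma=1/(2L)$. For each $w$, the map $z\mapsto\operatorname{proj}(w-\gamma F(z))$ is a $\frac12$-contraction of $\mathcal Z$. Let $\Phi(w)$ be its fixed point, so that $\Phi$ is the resolvent and $\Phi(z^*)=z^*$.

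For $z=\Phi(w)$ and $z'=\Phi(w')$, the projection inequalities give $(1+\gamma\mu)|z-z'|^2\le\langle w-w',z-z'\rangle$. Thus $\Phi$ is $q$-Lipschitz with $q=1/(1+\gamma\mu)$, and $1/(1-q)\le3\kappa$.

Let $N$ be the least positive integer with $N\ge24\kappa(1+\ln N)$, and set
$$\lambda=1+\ln N,\qquad P=\lceil\log_2(432\lambda^2)\rceil,\qquad B=1+\lfloor\log_2(NP)\rfloor,\qquad p=(100B\lambda)^{-2}.$$
Then $N=O(\kappa\log\kappa)$, and $\lambda,P,B=O(\log\kappa)$.

Let $\operatorname{Gossip}$ denote $\lceil\chi\ln(22NP/p)\rceil$ rounds of $\mathbf u\leftarrow(I-W^k)\mathbf u$. The matrices $I-W^k$ are doubly stochastic. Hence Gossip preserves means and keeps points in $\mathcal Z$. It multiplies $\|\mathbf u-\bar u\|_2$ by at most $p/(22NP)$.

The method tracks an average through its increments, as in gradient tracking [15]. The increments are arranged in a binary indexed tree [16], so that only $B$ errors accumulate. For $t\ge1$, let $\ell(t)$ be the largest power of two dividing $t$, and let $t^-=t-\ell(t)$. For $t\ge0$, let $k(t)=\lfloor t/P\rfloor+1$.

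> **Algorithm 3.**
> Set $\sigma=\gamma G$, $\mathbf z^0=z^{\rm in}$ and $\mathbf h^0=\operatorname{Gossip}(\mathbf z^0-\gamma\mathbf F(\mathbf z^0))$.
> Run $E=\lceil\log_2(2/\sqrt\varepsilon)\rceil$ epochs of the following form, and return the final $\mathbf z^0$.
> 1. Put $\mathbf z^t=\mathbf z^0$ for $t<0$. For $t=0,\dots,NP-1$, compute
> $$\mathbf v^t=\sum_{i\ge1}a_i\,\mathbf z^{(k(t)-i)P}-\gamma\mathbf F(\mathbf z^t),$$
> $$\mathbf h^t=\mathbf h^{t^-}+\operatorname{Avg}_{p/\ell(t)}\big(\operatorname{clip}_{5\sigma\ell(t)}(\mathbf v^t-\mathbf v^{t^-})\big)\quad\text{if }t\ge1,$$
> $$\mathbf z^{t+1}=\operatorname{proj}\mathbf h^t .$$
> 2. Compute $\mathbf z^+=\operatorname{Gossip}(\mathbf z^{NP})$ and $\mathbf h^+=\operatorname{Gossip}(\mathbf h^0-\mathbf v^0+\mathbf z^+-\gamma\mathbf F(\mathbf z^+))$.
> 3. Replace $(\mathbf z^0,\mathbf h^0,\sigma)$ by $(\mathbf z^+,\mathbf h^+,\sigma/2)$.

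The series in step 1 is a finite computation, since its terms with $i\ge k(t)$ add up to $\mathbf z^0/k(t)$.

**Theorem 2.** *Under Assumptions 1 and 2, for $0<\varepsilon\le1/2$, Algorithm 3 returns an $\varepsilon$-solution of (1) after*
$$O\Big(\big(\Lambda\kappa\log^3(2\chi)\log^7\kappa+\chi\log\kappa\big)\log\frac1\varepsilon\Big)$$
*communication rounds and $O(\kappa\log^2\kappa\,\log\frac1\varepsilon)$ evaluations of each $F_m$.*

*Proof.* Note that $\mathbf v^0=\mathbf z^0-\gamma\mathbf F(\mathbf z^0)$. We show that every epoch starts with $\mathbf z^0\in\mathcal Z^M$ and
$$|\Phi(\bar z^0)-\bar z^0|\le\sigma,\qquad\bar h^0=\bar v^0,\qquad\|\mathbf z^0-\bar z^0\|_2\le p\sigma,\qquad\|\mathbf h^0-\bar h^0\|_2\le p\sigma .\tag{5}$$
For the first epoch this follows from $z^{\rm in}=\Phi(z^{\rm in}+\gamma F(z^{\rm in}))$ and $\|\mathbf v^0-\bar v^0\|_2\le\gamma G$. Now assume (5) for some epoch.

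*Step 1: the nodes stay close, on average, to one trajectory.* Define $\xi^t=\bar z^0$ for $t\le0$ and $\xi^{t+1}=\operatorname{proj}\bar h^t$ for $t\ge0$.

The chain $t,t^-,(t^-)^-,\dots,0$ has at most $B$ steps. By Theorem 1, each step adds at most $5p\sigma$ to the seminorm of $\mathbf h$. Therefore $[\mathbf h^t]\le D:=6Bp\sigma$. Since the projection is nonexpansive,
$$\|\mathbf z^t-\xi^t\|_1\le D\qquad(t\le NP).\tag{6}$$
Put $\zeta^k=\xi^{kP}$, $w^k=\sum_ia_i\zeta^{k-i}$ and $\tilde v_m^t=w^{k(t)}-\gamma F_m(\xi^t)$. From (6) and $\gamma L=\frac12$,
$$\|\mathbf v^t-\tilde{\mathbf v}^t\|_1\le\tfrac32D .\tag{7}$$

*Step 2: this trajectory is an inexact Mann iteration.* Let $\delta=\sigma/(72\lambda^2)$. We prove by induction on $t$ that
$$\big|\bar h^t-\big(w^{k(t)}-\gamma F(\xi^t)\big)\big|\le\delta/4 .\tag{8}$$
Suppose that (8) holds for all indices below $t$. Call the steps from $\xi^{(k-1)P}$ to $\xi^{kP}$ block $k$. Up to time $t$, each step of block $k$ applies, with error at most $\delta/4$, a $\frac12$-contraction whose fixed point is $\Phi(w^k)$.

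If block $k$ starts within $3\sigma$ of $\Phi(w^k)$, then after $i$ steps it is within $3\sigma2^{-i}+\delta/2$ of that point. Its steps thus have length at most $6\sigma$, and on completion $|\zeta^k-\Phi(w^k)|\le\delta$.

Block 1 has such a start by (5). If blocks $1,\dots,k$ have such starts and are complete, Lemma 4 gives $|\zeta^j-\zeta^{j-1}|\le2\sigma$ for all $j\le k$. Then $|w^{k+1}-w^k|\le2\sigma$, and so
$$|\zeta^k-\Phi(w^{k+1})|\le\delta+2\sigma\le3\sigma .$$
Hence all blocks up to time $t$ have such starts. It follows that
$$\|\tilde{\mathbf v}^{t'}-\tilde{\mathbf v}^{t'-1}\|_\infty\le2\sigma+\tfrac12\cdot6\sigma=5\sigma\qquad(1\le t'\le t).$$

Thus, at every step of the chain from $t$ to $0$, clipping leaves the increment of $\tilde{\mathbf v}$ unchanged. Clipping is nonexpansive, so by (7) the clipped increment of $\mathbf v$ differs from the increment of $\tilde{\mathbf v}$ by at most $3D$ in $\|\cdot\|_1$. Since Avg preserves means and $\bar h^0=\bar v^0$, the left side of (8) is at most
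$$\tfrac32D+3BD\le30B^2p\sigma\le\delta/4 .$$
This completes the induction.

*Step 3: the residual halves.* Lemma 4 now applies to all $N$ blocks and gives $|\Phi(\zeta^N)-\zeta^N|\le\sigma/8+\sigma/8$. By (6), $|\bar z^+-\zeta^N|\le D$. Therefore
$$|\Phi(\bar z^+)-\bar z^+|\le\sigma/4+2D\le\sigma/2 .$$

*Step 4: all nodes are synchronized.* The $\|\cdot\|_2$ bound of Theorem 1 gives $\|\mathbf h^t-\mathbf h^0\|_2\le5\sigma t$. Hence
$$\|\mathbf z^{NP}-\xi^0\|_2\le\|\mathbf h^{NP-1}-\bar h^0\|_2+|\xi^1-\xi^0|\le5\sigma(NP-1)+p\sigma+6\sigma\le6NP\sigma .$$
The same bound holds for $\|\mathbf z^+-\xi^0\|_2$, so $\|\mathbf z^+-\mathbf z^0\|_2\le7NP\sigma$. Both inputs of Gossip at the end of the epoch therefore lie within $11NP\sigma$ of their means in $\|\cdot\|_2$. Both outputs lie within $p\sigma/2$ of their means. Also $\bar h^+$ is the mean of $\mathbf z^+-\gamma\mathbf F(\mathbf z^+)$. This proves (5) for the next epoch.

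*Step 5: accuracy and cost.* After $E$ epochs, (5) holds with $\sigma=2^{-E}\gamma G$. Thus
$$\|\mathbf z^0-z^*\|_2\le\frac\sigma{1-q}+p\sigma\le4\kappa\sigma=2^{1-E}\,\frac G\mu\le\sqrt\varepsilon\,\frac G\mu .$$
Since $\sum_{1\le t<NP}\ell(t)\le BNP$, an epoch takes $O(J^3\Lambda BNP/p+\chi\log\kappa)$ rounds and $O(NP)$ evaluations. Substituting the parameters gives the stated bounds. ∎

For minimization, Algorithm 3 can serve as the inner solver of an accelerated proximal point scheme, as in Catalyst [17].

**Corollary 1.** *Consider unconstrained minimization, that is, problem (1) without $y$ and with $\mathcal X$ the whole space. Under Assumptions 1 and 2, an $\varepsilon$-solution can be found in $\tilde O(\chi+\sqrt{\chi\Lambda\kappa})$ rounds. Here $\tilde O$ hides factors polylogarithmic in $\chi$, $\kappa$ and $1/\varepsilon$.*

*Proof.* Let $\beta=L\Lambda/\chi$. If $\beta\le\mu$, then $\Lambda\kappa\le\chi$ and Theorem 2 suffices. Otherwise put $\theta=\sqrt{\mu/(\mu+\beta)}$, $R=G/\mu$ and $\eta=\theta^3\sqrt\varepsilon R/10$.

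The envelope $\varphi(y)=\min_x\{f(x)+\frac\beta2|x-y|^2\}$ is $\beta$-smooth and $\beta\theta^2$-strongly convex, and its minimizer is the minimizer $x^*$ of $f$. The inner minimum is attained at $\operatorname{prox}(y)=y-\nabla\varphi(y)/\beta$.

Set $\mathbf x^0=\mathbf y^0=z^{\rm in}$. For $k\ge1$, run Algorithm 3 from $z^{\rm in}$ on the local functions $f_m+\frac\beta2|\cdot-\,y_m^{k-1}|^2$ to obtain $\mathbf x^k$ with $\|\mathbf x^k-\operatorname{prox}(\bar y^{k-1})\|_2\le\eta$. Then set $\mathbf y^k=\mathbf x^k+\frac{1-\theta}{1+\theta}(\mathbf x^k-\mathbf x^{k-1})$.

The means follow Nesterov's method for $\varphi$ with step $1/\beta$ and gradient errors $|e^k|\le\beta\eta$. For this method, [18, Proposition 4] states that
$$\sqrt{\varphi(\bar x^k)-\varphi(x^*)}\le(1-\theta)^{k/2}\Big(\sqrt{2(\varphi(\bar x^0)-\varphi(x^*))}+\sqrt{\tfrac2{\beta\theta^2}}\sum_{i=1}^k(1-\theta)^{-i/2}|e^i|\Big).$$
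Consequently,
$$\|\mathbf x^k-x^*\|_2\le\sqrt2\,\theta^{-1}(1-\theta)^{k/2}R+\tfrac12\sqrt\varepsilon R .$$
By induction, $\|\mathbf y^k-z^{\rm in}\|_2\le7R/\theta$, so $7(\mu+\beta)R/\theta$ is a valid gradient bound in every inner call.

The inner condition number is $O(\chi/\Lambda)$, so each call takes $\tilde O(\chi)$ rounds. The number of calls is $\tilde O(1/\theta)=\tilde O(\sqrt{\Lambda\kappa/\chi})$. ∎

## 4 Lower bounds

We use the algorithm class of [1], for unconstrained problems with $z^{\rm in}=0$.

**Definition 1.** In a *black-box procedure*, node $m$ stores linear spaces $\mathcal M_m^x$ and $\mathcal M_m^y$, initially $\{0\}$.

- A local step adjoins $\nabla_xf_m(x,y)$ and $\nabla_yf_m(x,y)$ to the respective spaces, for stored $x$ and $y$. Any finite number of local steps is allowed between rounds.
- A communication round adds the spaces of the current neighbors to those of the node.
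- Outputs lie in the sum of the spaces of all nodes.

On such problems, the methods of Section 3 are black-box procedures.

A *walk* either stays in place or follows one current edge in each round. Call a network *$(\alpha,S)$-separated* if it has disjoint node sets $\mathcal V_1,\mathcal V_2$ with $|\mathcal V_2|\ge|\mathcal V_1|=\alpha M$ and the following property. For every $K$, a walk crosses from one set to the other at most $2K/S+1$ times in the first $K$ rounds.

The networks of [1, 3, 8] keep replacing a single connecting node. We replace many long bridges in a pipeline, removing each one before a walk can get across it.

**Lemma 5.** *Let $M\ge\chi\ge10^5$ and $\ell_*=\lfloor\sqrt{\chi/10^5}\rfloor$. The following $(\alpha,S)$-separated networks on $M$ nodes exist and satisfy Assumption 2.*

*(a) A static network with $\alpha\ge1/4$ and $S=\ell_*$.*

*(b) For any positive integers $\nu'\le\nu$ and $\ell\le\ell_*$ with $\nu'\ell\chi\le M$, a network with*
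$$\frac{\nu'\ell\chi}{800M}\le\alpha\le\frac1{400},\qquad S\ge\frac\chi{10^4\ell}.$$
*In this network no walk leads from $\mathcal V_1$ to $\mathcal V_2$ within the first $S$ rounds.*

*Proof. The graphs.* A *bridge* consists of a left and a right terminal joined by $\ell$ internally disjoint paths, each with $\ell$ inner nodes. Path edges at a terminal have weight $1/\ell$, and the other path edges have weight 1. A bridge has $g=\ell^2+2\le3\ell^2$ nodes.

Given $M_1\le M/3$, take a set $\mathcal V_1$ of $M_1$ nodes and $n=\lfloor M_1/g\rfloor$ bridges. The remaining nodes form $\mathcal V_2$. Each $\mathcal V_j$ is a clique with weights $1/|\mathcal V_j|$.

Each bridge has its own anchor node in each clique. Its *left port* is an edge of weight 1 from the left terminal to the anchor in $\mathcal V_1$. Its *right port* likewise joins the right terminal to $\mathcal V_2$. Only ports change over time. Weighted degrees are at most 2, so one quarter of the Laplacian, denoted $W$, satisfies $W\preceq I$.

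*The spectral gap.* Suppose that every bridge has at least one port and that at least $b\ge1$ bridges have both. For $u\in\mathbb R^M$, let $Q=4u^\top Wu$ be the total energy, and let $c_j$ be the mean of $u$ on $\mathcal V_j$. The clique $\mathcal V_j$ contributes $\sum_{v\in\mathcal V_j}(u_v-c_j)^2$ to $Q$.

Let $Q_i$ be the energy of bridge $i$ and its present ports, plus the terms of its two anchors in these clique sums. Then $\sum_iQ_i\le Q$.

The reciprocal weights along a path sum to at most $3\ell$. By Cauchy–Schwarz, the squared difference between two nodes of a path is at most $3\ell$ times the energy of that path. Choosing the path of least energy, the squared difference between the terminals is at most 3 times the internal energy of the bridge. If terminal $t$ has a port to $\mathcal V_j$, then $(u_t-c_j)^2\le2Q_i$, and so
$$\sum_{v\in\text{bridge }i}(u_v-c_j)^2\le2(3\ell^2+3)Q_i+4gQ_i\le10gQ_i .$$
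A bridge with both ports gives $(c_1-c_2)^2\le(1+1+3+1+1)Q_i$. Hence $(c_1-c_2)^2\le7Q/b$. At most $2M_1$ nodes lie outside $\mathcal V_2$, so
$$\sum_v(u_v-c_2)^2\le\Big(2+20g+\frac{28M_1}b\Big)Q\le\Big(248\ell^2+\frac{112M_1}b\Big)u^\top Wu .$$
The spectral gap of $W$ is therefore at least $1/\chi$ whenever $\ell\le\ell_*$ and $M_1\le b\chi/200$.

*Part (a).* Take $\ell=\ell_*$ and $M_1=\lfloor M/3\rfloor$, and keep all ports. Then $b=n\ge1$ and $M_1/b\le2g\le\chi/200$. Every crossing takes more than $\ell_*$ rounds.

*Part (b).* Take $b=\lceil\nu'\ell/2\rceil$ and $M_1=\lfloor\nu'\ell\chi/400\rfloor$. Then $M_1\le b\chi/200$ and $n\ge\nu'\chi/(4800\ell)\ge2b$. Set
$$S=\lfloor2(n-b)/\nu'\rfloor\ge\chi/(10^4\ell).$$

In state $\phi\in\{0,\dots,2(n-b)\}$, bridge $i$ has its left port if and only if $\phi\ge2(i-b)-1$. It has its right port if and only if $\phi\le2i-1$. Every bridge thus has a port, and the bridges $\lfloor\phi/2\rfloor+1,\dots,\lfloor\phi/2\rfloor+b$ have both. Consecutive states differ in one edge.

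In round $k$ use the state $\phi_k=\nu'\operatorname{dist}(k,2S\mathbb Z)$. Then at most $\nu'$ edges change per round. Time splits into sweeps of $S$ rounds, alternately increasing and decreasing.

A crossing uses the two ports of some bridge at least $\ell+2$ rounds apart. Suppose that a crossing from $\mathcal V_1$ to $\mathcal V_2$ lies within an increasing sweep, or that a crossing in the other direction lies within a decreasing sweep. The port conditions would then give $\nu'(\ell+2)\le2b\le\nu'\ell+1$, which is false.

So two consecutive crossings never fit in one sweep. The first $K$ rounds contain at most $K/S$ boundaries between sweeps, and hence at most $2K/S+1$ crossings. The last claim holds because the first sweep is increasing. ∎

Part (b) with $\nu'=\ell=1$ shows that consensus remains slow for every $M\ge\chi$. Apply any linear mean-preserving routine to the indicator of $\mathcal V_1$ for at most $S=\Omega(\chi)$ rounds. Its output has mean $\alpha$ and is supported on at most $2\alpha M$ nodes, so its variance is at least $\alpha/2-\alpha^2$. The input has variance less than $\alpha$. Thus the routine has not even halved $\|\mathbf u-\bar u\|_2$.

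**Theorem 3.** *Let $M\ge\chi\ge10^5$, $\nu\ge1$, $\kappa\ge2$ and $0<\varepsilon\le(M\kappa)^{-12}$. There is an unconstrained problem (1) of sufficiently large dimension, and a network, satisfying Assumptions 1 and 2, on which every black-box procedure needs*
$$\Omega\Big(\Big(\Lambda\kappa+\frac\chi{\log M}\Big)\log\frac1\varepsilon\Big)$$
*rounds to find an $\varepsilon$-solution. If also $M\le\nu\chi^{3/2}$, there is such a minimization problem on which every black-box procedure needs*
$$\Omega\Big(\Big(\sqrt{\chi\Lambda\kappa}+\frac\chi{\log M}\Big)\log\frac1\varepsilon\Big)$$
*rounds.*

*Proof.* Take a network from Lemma 5, so that $\alpha\ge\chi/(800M)$. Put $\beta=\alpha L/8$. Following [2, 4], we split a chain function of the type used in [19, 20] between $\mathcal V_1$ and $\mathcal V_2$. The dimension $d$ is even and will be chosen large.

*Saddle point instance.* Order the coordinates as $z=(x_1,y_1,x_2,y_2,\dots)\in\mathbb R^d$, and use the convention $z_0=y_0=1$. Define $\rho\in(0,1)$ by $\rho^{-1}-\rho=\mu/\beta$. Let
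$$f_m=\frac\mu2\big(|x|^2-|y|^2\big)-\frac{\beta\rho}2z_d^2+\begin{cases}-\frac{\beta M}{|\mathcal V_1|}\sum_{i=1}^{d/2}x_iy_{i-1},&m\in\mathcal V_1,\\[3pt]\ \ \frac{\beta M}{|\mathcal V_2|}\sum_{i=1}^{d/2}x_iy_i,&m\in\mathcal V_2,\\[3pt]\ \ 0,&\text{otherwise.}\end{cases}$$
With the convention $z_{d+1}=\rho z_d$, we have $F(z)_j=\mu z_j+\beta(z_{j+1}-z_{j-1})$. Also $\ln(1/\rho)\le8/(\alpha\kappa)$.

*Minimization instance.* Define $\rho\in(0,1)$ by $\rho^{-1}+\rho-2=\mu/\beta$. Every node holds $\frac\mu2|z|^2+\frac{\beta(1-\rho)}2z_d^2$. A node of $\mathcal V_i$ holds in addition
$$\frac{\beta M}{2|\mathcal V_i|}\sum_{1\le j\le d,\ j\equiv i\ (\mathrm{mod}\ 2)}(z_j-z_{j-1})^2 .$$
With the same conventions, $F(z)_j=\mu z_j+\beta(2z_j-z_{j-1}-z_{j+1})$. Since $\rho^{-1}+\rho-2\ge\ln^2(1/\rho)$, we have $\ln(1/\rho)\le\sqrt{8/(\alpha\kappa)}$.

*Common properties.* In both instances $F$ is $\mu$-strongly monotone, and each $F_m$ has Lipschitz constant at most $\mu+\beta+2\beta/\alpha\le L$. The solution is $z_j^*=\rho^j$. We may take $G=\beta/\sqrt\alpha$, so that $G/\mu\le\kappa$. Finally, $1/\rho\le2+8/(\alpha\kappa)\le M$.

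Coordinate $j$ of $F_m(z)$ can be nonzero only if $z_{j-1}$, $z_j$ or $z_{j+1}$ is nonzero. It depends on $z_{j-1}$ only when $m\in\mathcal V_1$ and $j$ is odd, or when $m\in\mathcal V_2$ and $j$ is even.

Induction over the steps of the procedure now gives the following. If a node stores a vector with nonzero coordinate $j$, then some walk ending at that node has visited $\mathcal V_1,\mathcal V_2,\mathcal V_1,\dots$ in this order, with $j$ terms. After $K$ rounds this forces $j\le2K/S+2$.

Choose $d\ge3+\ln(1/\varepsilon)/\ln(1/\rho)$, and suppose that
$$K<K_0:=\frac{S\ln(1/\varepsilon)}{8\ln(1/\rho)}.$$
Then coordinate $\lfloor2K/S\rfloor+3\le d$ vanishes in every output. The squared error of every output is therefore at least
$$\rho^{4K/S+6}>\sqrt\varepsilon\,M^{-6}\ge\varepsilon\kappa^2\ge\varepsilon G^2/\mu^2 .$$
So at least $K_0$ rounds are needed. It remains to choose the network.

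*Choice for saddle point problems.* In each of the following cases, $\alpha\ge1/1600$ and $S=\Omega(\Lambda)$.

- If $M<\nu\chi$, use Lemma 5(b) with $\nu'=\lfloor M/\chi\rfloor$ and $\ell=1$.
- If $\nu\chi\le M\le\nu\chi\ell_*$, use Lemma 5(b) with $\nu'=\nu$ and $\ell=\lfloor M/(\nu\chi)\rfloor$.
- If $M>\nu\chi\ell_*$, then $\Lambda=O(\sqrt\chi)$, and we use Lemma 5(a).

This gives $K_0=\Omega(\Lambda\kappa\log\frac1\varepsilon)$. The choice $\nu'=\ell=1$, together with $1/\rho\le M$, gives $K_0=\Omega(\frac\chi{\log M}\log\frac1\varepsilon)$. The larger of the two bounds is at least half their sum.

*Choice for minimization.* Use Lemma 5(b) with $\ell=1$ and $\nu'=\min\{\nu,\lfloor M/\chi\rfloor\}$. Then $S=\Omega(\chi)$ and $\alpha=\Omega(\min\{1,\nu\chi/M\})$. For $M\le\nu\chi^{3/2}$ this gives $\alpha=\Omega(\Lambda/\chi)$. The claim follows from $\ln(1/\rho)\le\min\{\sqrt{8/(\alpha\kappa)},\ \ln M\}$. ∎

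**Corollary 2.** *In the parameter range of Theorem 3, the worst-case communication complexity of black-box procedures for unconstrained problems (1) under Assumptions 1 and 2 is*
$$(\chi+\Lambda\kappa)\log\frac1\varepsilon ,$$
*up to factors polylogarithmic in $M$ and $\kappa$. If $M\le\nu\chi^{3/2}$, the complexity of unconstrained minimization is $\chi+\sqrt{\chi\Lambda\kappa}$, up to factors polylogarithmic in $M$, $\kappa$ and $1/\varepsilon$.*

*Proof.* Combine Theorem 3 with Theorem 2 and Corollary 1. ∎

## 5 Conclusion

For saddle point problems with uniformly smooth local functions, the cost of adversarial link changes is set by the number of changes per node, $\nu/M$. Up to logarithms, the coefficient of $\kappa$ is $\sqrt\chi$ when $\nu/M\le\chi^{-3/2}$, and it is $\chi$ when $\nu/M\ge\chi^{-1}$. Between these thresholds it is proportional to $\nu/M$.

The logarithmic factors and constants in Theorem 2 are large, and we have not tried to optimize them. The analysis uses nonnegative edge weights and does not cover general signed gossip matrices. For minimization with $M>\nu\chi^{3/2}$, Corollary 1 gives the network factor $\chi^{3/4}$, and the optimal factor remains open.
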